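\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{a4wide}
\usepackage{amsfonts,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\Wcal}{\mathcal{W}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Ncal}{\mathcal{N}}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\title{The optimal work--variance product of unbiased gradient estimators for conditional stochastic optimization\\ with squared loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For conditional stochastic optimization with squared loss, a bias-corrected gradient estimator of Goda and Kitade has the least possible variance when the number of inner samples is fixed. We ask how small the product of variance and expected cost can be when this number is left free. We construct an unbiased estimator that screens each outer sample by sequential tests, and bound its product by an explicit functional of the law of the conditional means. For Gaussian inner noise we prove a matching lower bound. It holds for every outer distribution and for arbitrary adaptive sampling. When the residual and its gradient have comparable sizes, the optimum is governed by the $L^4$ norm of the conditional mean for a fixed inner sample size, by a Lorentz--Zygmund norm for random sizes independent of the data, as in multilevel Monte Carlo, and by the Lorentz $L^{2,1}$ norm for adaptive sizes. Both gaps are unbounded.
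\end{abstract}

\noindent{\small\textbf{AMS subject classifications:} 65C05, 62L12, 90C15}

\section{Introduction}\label{sec:intro}
This paper concerns the conditional stochastic optimization (CSO) problem with squared loss,
\begin{align}\label{eq:CSO}
 \min_{x\in\RR^d}F(x),\qquad F(x)=\EE_\xi\left[\left(u(\xi)-\EE_{\eta\mid\xi}[g_\eta(x,\xi)]\right)^2\right].
\end{align}
Here $u$ and $g_\eta$ are real-valued, and one can sample the outer variable $\xi$ and then any number of inner variables $\eta$ given $\xi$. Fix $x$, and write $A=g_\eta(x,\xi)-u(\xi)$ and $B=\nabla g_\eta(x,\xi)$, with conditional means $a(\xi)$ and $b(\xi)$. Assuming that differentiation and expectation commute, we have
\[ F(x)=\EE[a^2]\qquad\text{and}\qquad\nabla F(x)=\EE[2ab]. \]
The following instance will serve as our running example.

\begin{example}\label{exm:iv}
In linear instrumental variable regression with instrument $\xi$, the regressor and the response are
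\[ B=b(\xi)+e_1,\qquad Y=x^*B+e_2, \]
where $(e_1,e_2)$ is a centered, non-degenerate Gaussian vector independent of $\xi$. With $\eta=(B,Y)$, $g_\eta(x,\xi)=xB-Y$ and $u=0$, the coefficient $x^*$ solves \eqref{eq:CSO}, and $a=(x-x^*)b$. The number $|b(\xi)|$ measures the strength of the instrument, which may be small for most values of $\xi$.
\end{example}

Gradient estimators for CSO have been built by nested sampling \cite{HZCH20}, by extrapolation \cite{HK23} and by multilevel Monte Carlo (MLMC) \cite{HCH21,GK23,SHK26}. Goda and Kitade \cite{GK23} proved that a randomized MLMC estimator is unbiased with finite variance and expected cost. For \eqref{eq:CSO} they also compared three unbiased estimators with a fixed inner sample size $M$, and showed that the third has the smallest variance. That estimator is a U-statistic, so by a theorem of Halmos \cite{H46} no other unbiased function of $M$ inner samples improves on it. For the related problem of estimating the variance of a conditional expectation, Sun, Apley and Staum \cite{SAS11} found the best fixed $M$; see also \cite{G17}.

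The efficiency of an unbiased estimator is measured by the product of its variance and its expected cost \cite{GW92}, and this criterion does not require $M$ to be fixed. Adaptive inner sample sizes are known to help when the outer function has a jump \cite{BDM11,GH19}, for functionals such as quantiles \cite{WBHJT22}, and for certain outer functions of limited smoothness, where they can decide whether an unbiased estimator with bounded variance and cost exists \cite{Cur26}. The squared loss has no singularity at which to concentrate the effort. The result closest to ours is that of Lee and Valiant \cite{LV21}, who estimate the fraction of positive coins in a population of two well-separated types. They obtain the optimal adaptive cost by random-walk screening and identify a logarithmic loss for non-adaptive designs. In \eqref{eq:CSO} the conditional means need not be separated and may be spread over many scales. To our knowledge, the best efficiency attainable for \eqref{eq:CSO} has not been determined.

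Our aim is to determine it, up to constant factors, for each outer distribution. Section~\ref{sec:adaptive} constructs an adaptive unbiased estimator and bounds its work--variance product. Section~\ref{sec:optimal} proves matching lower bounds for Gaussian inner noise. The answer is simplest for the value $F(x)$ with inner variance $\sigma^2$. The optimal product is then of order $\VV[a^2]+\sigma^2N^2$, where
\[
N=\begin{cases}
(\EE[a^4])^{1/4} & \text{for the best fixed inner sample size,}\\[3pt]
\int_0^\infty\sqrt{\PP(|a|>s)\log(e+s/\EE|a|)}\,ds & \text{for random, non-adaptive sizes,}\\[3pt]
\int_0^\infty\sqrt{\PP(|a|>s)}\,ds & \text{for adaptive sizes.}
\end{cases}
\]
For the gradient in Example~\ref{exm:iv} at a point $x\neq x^*$, with an instrument that is relevant with probability $p$, the three optimal products are of orders $\sqrt p$, $p\log(1/p)$ and $p$.

\section{Adaptive gradient estimation}\label{sec:adaptive}
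\subsection{Quadratic functionals and their estimators}
We write $\|\cdot\|$ for the Euclidean and Frobenius norms and $\VV[T]=\EE\|T-\EE T\|^2$. Unless stated otherwise, $\lesssim$ and $\asymp$ hide absolute constants. The gradient and the value are treated together by setting
\begin{align*}
 &\text{gradient:} && X=(A,B), && Q((a,b),(a',b'))=ab'+a'b,\\
 &\text{value:} && X=A, && Q(a,a')=aa'.
\end{align*}
With $q(y)=Q(y,y)$ and $\mu=\EE[X\mid\xi]$, the target in both cases is $\theta=\EE[q(\mu)]$. The symmetric bilinear map $Q$ satisfies
\begin{align}\label{eq:Q}
 \|Q(y,z)\|\le\|y\|\|z\|\qquad\text{and}\qquad\|\nabla q(y)\|\ge2\|y\|.
\end{align}
A \emph{problem} is a joint law of $(\xi,X)$ with $\EE\|X\|^4<\infty$. Every such law arises from \eqref{eq:CSO} with an affine $g_\eta$.

Let $\xi^{(1)},\xi^{(2)},\ldots$ be independent outer samples, and let \emph{row} $n$ be a sequence of conditionally independent copies of $X$ given $\xi^{(n)}$. An estimator has an independent random seed. At each step it uses the seed and its past observations either to choose a row and read its next entry, or to stop and return an output $T$. As in \cite{GK23}, the outer samples are used only to generate the rows. If $\tau_n$ entries are read from row $n$, the cost is $\tau=\sum_n\tau_n$, and the \emph{work--variance product} is
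\[ \Wcal(T)=\EE[\tau]\,\VV[T]. \]
Averaging independent copies gives mean squared error $\varepsilon^2$ at a cost asymptotic to $\Wcal(T)\varepsilon^{-2}$.

We call an estimator \emph{regular} if $\EE[T]=\theta$ on every problem and if, for each $C<\infty$, both $\EE[\tau]$ and $\EE\|T\|^2$ are bounded over the problems with $\EE\|X\|^4\le C$. We call it \emph{non-adaptive} if each $\tau_n$ is independent of the pair formed by $\xi^{(n)}$ and row $n$.

All the unbiased estimators in \cite{GK23}, including the MLMC estimator, are regular and non-adaptive for \eqref{eq:CSO}. The third gradient estimator and the bias-corrected value estimator are averages of independent copies of
\[ U_M=\frac1{M(M-1)}\sum_{1\le i\ne j\le M}Q(X_i,X_j),\qquad M\ge2, \]
where $X_1,\ldots,X_M$ come from one row. Put $e_i=X_i-\mu$. Expanding $Q$ gives $\EE[U_M\mid\xi]=q(\mu)$ and
\begin{align}\label{eq:Uvar}
 \EE\left[\|U_M-q(\mu)\|^2\mid\xi\right]=\frac{4\,\EE[\|Q(\mu,e_1)\|^2\mid\xi]}{M}+\frac{2\,\EE[\|Q(e_1,e_2)\|^2\mid\xi]}{M(M-1)}.
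\end{align}

Our bounds involve the following features of the law of $\mu$:
\[ V=\VV[q(\mu)],\qquad R=\|\mu\|,\qquad r=\EE[R],\qquad\kappa=\frac{\|q(\mu)\|}{R^2}\in[0,1], \]
with $\kappa=1$ when $R=0$. We assume $r>0$, since otherwise $\inf_M\Wcal(U_M)=0$. For the value, $\kappa=1$. For the gradient, $\kappa=2|a|\|b\|/(a^2+\|b\|^2)$ measures the balance between the two factors. Finally, let
\begin{align}\label{eq:Lambda}
 H(s)=\EE\left[\kappa^2\one_{\{R>s\}}\right],\qquad
 \Lambda_\nu=\int_0^\infty\sqrt{H(s)\,(\log(e+s/r))^{\nu}}\,ds,\qquad\nu\in\{0,1\}.
\end{align}
Thus $\Lambda_0$ is the Lorentz $L^{2,1}$ norm of $R$ with respect to the measure $\kappa^2d\PP$.

\subsection{Screened estimators}\label{sec:screened}
Suppose that, for some $\sigma>0$,
\begin{align}\label{eq:noise}
 \EE\left[\|X-\mu\|^2\mid\xi\right]\le\sigma^2\quad\text{almost surely.}
\end{align}
We describe the estimator for $\sigma=1$. In general it is applied to $X/\sigma$ and the output is multiplied by $\sigma^2$. The idea is to find the order of magnitude of $R$ cheaply, and to compute a U-statistic only when this order matches a level chosen in advance.

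Let $s_j=2^jr$, and let $J$ be the least $j\ge0$ with $s_j\ge1$. For $1\le j\le J$, \emph{test $j$} starts a counter at $0$ and draws successive batches of $n_j=\lceil68/s_j^2\rceil$ inner samples. The counter goes up by one if the batch mean has norm larger than $s_j$, and down by one otherwise. The test passes when the counter reaches $j$ and fails when it reaches $-2$. Different tests use different samples from the same row.

Let $K$ be the largest index whose test passes, with $K=0$ if there is none. Deciding whether $K=j$ requires only the tests of index at least $j$. Define
\[ Y_j=\one_{\{K=j\}}U_{M_j},\qquad0\le j\le J, \]
where $U_{M_j}$ is computed from fresh samples of the same row, and only if $K=j$. The sizes are
\[ M_j=1+\left\lceil\frac1{s_j^2P_j}\right\rceil\quad(j<J),\qquad M_J=1+\left\lceil\frac{1+\|X'\|}{r}\right\rceil. \]
Here $P_j=\PP(R>s_j/2)+4^{-j}$, and $X'$ is one further sample of the row. The \emph{screened estimator} draws a level $\ell$ with $\PP(\ell=j)=\omega_j$ and returns
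\begin{align}\label{eq:screened}
 T^{\mathrm{scr}}=\frac{Y_\ell}{\omega_\ell},\qquad\omega_j\propto s_j^2\gamma_j,\qquad
 \gamma_j=\begin{cases}s_j\left(\sqrt{H(s_j/2)}+P_j\right)&\text{if $j<J$,}\\[2pt] r+\sqrt{\EE\|q(\mu)\|^2}&\text{if $j=J$.}\end{cases}
\end{align}
Since $\EE[Y_j\mid\xi]=\PP(K=j\mid\xi)\,q(\mu)$, the estimator is unbiased however often the tests err. It remains unbiased when its parameters are computed from the wrong problem.

The single term randomization in \eqref{eq:screened} comes from \cite{RG15}; see also \cite{M11}. The tests resemble the random walks of \cite{LV21}, and dividing the effort among dyadic scales goes back to Levin's work investment strategy \cite{Gol17}. The choice of $M_J$ imitates Neyman allocation.

\subsection{Theoretical analysis}
The first main result bounds the efficiency of \eqref{eq:screened}. Its constant does not depend on $d$, and the inner distribution enters only through $\sigma$.

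\begin{theorem}\label{thm:upper}
For every problem satisfying \eqref{eq:noise}, the associated screened estimator is regular, and on that problem
\[ \Wcal(T^{\mathrm{scr}})\lesssim V+\sigma^2(r+\Lambda_0)^2. \]
\end{theorem}

The parameters of $T^{\mathrm{scr}}$ depend on the problem, as does the best $M$ for $U_M$. Asymptotically they can be learned at no cost.

\begin{corollary}\label{cor:tuning}
There is one sequence of regular estimators $T_1,T_2,\ldots$, depending neither on the problem nor on $\sigma$, such that
\[ \limsup_{n\to\infty}\Wcal(T_n)\lesssim V+\sigma^2(r+\Lambda_0)^2 \]
on every problem satisfying \eqref{eq:noise} and $\EE\|X\|^8<\infty$.
\end{corollary}

Both statements are proved in \ref{app:upper}.

\section{Optimality for Gaussian inner noise}\label{sec:optimal}
We call a problem \emph{Gaussian} if $X\mid\xi\sim\Ncal(\mu,\Sigma)$ for a fixed positive definite matrix $\Sigma$. The law of $\mu$ is arbitrary.

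\subsection{Lower bounds}
The second main result applies to each Gaussian problem individually. It covers estimators tuned to that problem, as well as estimators that move back and forth among many rows.

\begin{theorem}\label{thm:lower}
Consider a Gaussian problem, and let $\underline\sigma^2$ be the smallest eigenvalue of $\Sigma$. Every regular estimator satisfies
\[ \Wcal(T)\gtrsim V+\underline\sigma^2(r+\Lambda_0)^2, \]
and every regular non-adaptive estimator satisfies
\[ \Wcal(T)\gtrsim V+\underline\sigma^2(r+\Lambda_1)^2. \]
\end{theorem}

The proof is in \ref{app:lower}. Its main point is that a stopping rule pays separately for each scale at which it can detect a nonzero mean. This is why the scales add up in $\Lambda_0$ before the square is taken.

\begin{remark}
For the gradient, the two theorems also give a sharp worst-case bound with constants independent of $d$. Among all problems satisfying \eqref{eq:noise} with a prescribed law of $(|a|,\|b\|)$, the minimax product of regular estimators is
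\[ \asymp\EE[a^2\|b\|^2]+\sigma^2(r+\Lambda_0)^2. \]
The upper bound holds because \eqref{eq:screened} depends only on this law and on $\sigma$. For the lower bound, give $a$ an independent random sign, place $b$ on the first coordinate axis, and apply Theorem~\ref{thm:lower} with $d=1$ and $\Sigma=\sigma^2I_2/2$.
\end{remark}

\subsection{Comparison of three sampling schemes}
For a given problem, let $\Wcal_{\mathrm{fix}}=\inf_M\Wcal(U_M)$. Let $\Wcal_{\mathrm{na}}$ and $\Wcal_{\mathrm{ad}}$ be the infima of $\Wcal(T)$ over the regular non-adaptive estimators and over all regular estimators, respectively.

\begin{theorem}\label{thm:three}
Consider a Gaussian problem and put $\sigma^2=\tr\Sigma$. With constants depending only on $\sigma/\underline\sigma$,
\begin{align}\label{eq:two}
 \Wcal_{\mathrm{fix}}\asymp V+\sigma^2\left(\EE[R^2]+\sqrt V\right),\qquad\Wcal_{\mathrm{ad}}\asymp V+\sigma^2(r+\Lambda_0)^2.
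\end{align}
If moreover $\kappa\ge\kappa_0>0$ almost surely, then, with constants depending also on $\kappa_0$,
\begin{align*}
 \Wcal_{\mathrm{fix}}&\asymp V+\sigma^2\left(\EE[R^4]\right)^{1/2},\\
 \Wcal_{\mathrm{na}}&\asymp V+\sigma^2\left(\int_0^\infty\sqrt{\PP(R>s)\log(e+s/r)}\,ds\right)^2,\\
 \Wcal_{\mathrm{ad}}&\asymp V+\sigma^2\left(\int_0^\infty\sqrt{\PP(R>s)}\,ds\right)^2.
\end{align*}
\end{theorem}

The proof is in \ref{app:three}. For the value $F(x)$ we have $\kappa=1$ and $\sigma=\underline\sigma$, so all the constants are absolute. Since $\EE[R^2]+\sqrt V\le2(\EE[R^4])^{1/2}$, formula \eqref{eq:two} shows that the third estimator of \cite{GK23}, with the best $M$, has the optimal order whenever $\EE[R^4]\lesssim r^4$. The next section shows how much it can lose otherwise.

\section{Examples}
\subsection{Instrumental variable regression}
In Example~\ref{exm:iv}, let $|b(\xi)|$ equal $1$ with probability $p\le1/2$ and $0$ otherwise. The constants below depend on $x-x^*$ and on the law of $(e_1,e_2)$, but not on $p$. If $x\ne x^*$, then $\kappa$ is bounded away from zero, $V\asymp p$ and $r\asymp p$. Theorem~\ref{thm:three} gives
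\[ \Wcal_{\mathrm{fix}}\asymp\sqrt p,\qquad\Wcal_{\mathrm{na}}\asymp p\log(1/p),\qquad\Wcal_{\mathrm{ad}}\asymp p. \]
The gradient has size $\asymp p$. Hence, as $\varepsilon\to0$, relative accuracy $\varepsilon$ costs order $\varepsilon^{-2}p^{-3/2}$ with the best fixed $M$ and order $\varepsilon^{-2}p^{-1}$ with screening.

At the solution $x=x^*$ we have $a=0$, so $V=\Lambda_0=0$. Then \eqref{eq:two} gives $\Wcal_{\mathrm{fix}}\asymp p$ and $\Wcal_{\mathrm{ad}}\asymp p^2$.

\subsection{Small objective values}
Consider estimating the value on Gaussian problems with $\sigma=1$, $|a|\le1$ and $\EE[a^2]=F\le1/4$. The suprema over this class are
\[ \sup\Wcal_{\mathrm{fix}}\asymp\sqrt F,\qquad\sup\Wcal_{\mathrm{na}}\asymp F\log^2(1/F),\qquad\sup\Wcal_{\mathrm{ad}}\asymp F\log(1/F). \]
For the upper bounds, we have $V\le\EE[a^4]\le F\le r$, and the Cauchy--Schwarz inequality gives
\[ \int_0^1\sqrt{\PP(|a|>s)}\,ds\le\sqrt F+\left(\int_0^1s\,\PP(|a|>s)\,ds\int_{\sqrt F}^1\frac{ds}s\right)^{1/2}\lesssim\sqrt{F\log(1/F)}. \]
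The first order is attained when $|a|\in\{0,1\}$. For the other two, put $m=\lfloor\log_4(1/F)\rfloor$, let $a=2^{-j}$ with probability $4^jF/m$ for $0\le j<m$, and let $a=0$ otherwise. Then $r\le\sqrt F\le2^{-m}$, and the interval $(2^{-j-1},2^{-j})$ contributes $\gtrsim\sqrt{(m-j)^\nu F/m}$ to $\Lambda_\nu$.

\section{Concluding remarks}
We have found the order of the smallest work--variance product of regular unbiased estimators for the value and the gradient of \eqref{eq:CSO}, for every outer distribution and Gaussian inner noise. A fixed inner sample size is adequate when the conditional means have a single typical size. In general it can lose an unbounded factor, and so can every choice of sizes made independently of the inner samples.

The following questions remain.
\begin{itemize}
 \item Our constants are not optimized, and we have not tested the screened estimator numerically. A practical version would have to update its parameters along the iterations of stochastic gradient descent.
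 \item On an individual problem the bounds match only up to the ratio $\tr\Sigma/\underline\sigma^2$, which grows with $d$. We also do not know the order of $\Wcal_{\mathrm{na}}$ when $\kappa$ is not bounded away from zero.
\end{itemize}

\appendix
\def\thesection{Appendix~\Alph{section}}

\section{Proofs of Theorem~\ref{thm:upper} and Corollary~\ref{cor:tuning}}\label{app:upper}
By scaling we take $\sigma=1$. The only property of the parameter $r$ used below is $\EE[R]\le r$. From \eqref{eq:Q} and \eqref{eq:Uvar},
\begin{align}\label{eq:Ubound}
 \EE\left[\|U_M-q(\mu)\|^2\mid\xi\right]\le\frac{4R^2}M+\frac4{M^2}.
\end{align}

\begin{lemma}\label{lem:test}
Condition on $\xi$. On every problem, test $j$ uses at most $(j+2)^2$ batches in expectation. Under \eqref{eq:noise}, the following also hold.
\begin{enumerate}
 \item[(a)] If $R\le s_j/2$, the test passes with probability at most $16^{-j}$ and uses at most $3$ batches in expectation.
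 \item[(b)] If $R\ge2s_j$, the test fails with probability at most $(s_j/R)^4$.
\end{enumerate}
\end{lemma}

\begin{proof}
The counter is a simple random walk on $\{-2,\ldots,j\}$. Take the endpoint from which it drifts away, or either endpoint if there is no drift. The squared distance from that endpoint grows by at least $1$ in conditional mean at each step, which proves the first claim.

In case (a), Chebyshev's inequality bounds the probability of an upward step by $4/(n_js_j^2)\le1/17$. The gambler's ruin formula gives the bound $16^{-j}$, and Wald's identity bounds the mean duration by $2\cdot17/15<3$. In case (b), a downward step has probability $p\le4/(n_jR^2)\le s_j^2/(17R^2)$. The walk therefore reaches $-2$ with probability at most $(p/(1-p))^2\le(s_j/R)^4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Unbiasedness was shown in Section~\ref{sec:screened}. On every problem we have $\EE[\|U_M\|^2\mid\xi]\le\EE[\|X\|^4\mid\xi]$, the tests have bounded expected cost, and $\EE[M_J]\le2+(1+\EE\|X\|)/r$. Hence the estimator is regular. We now bound its cost and second moment level by level.

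\emph{Cost of the tests.} Suppose $J\ge1$, so that $r<1$ and $1\le s_J<2$. Markov's inequality gives $\PP(R>s_i/2)\le2^{1-i}$. By Lemma~\ref{lem:test}, the expected cost of deciding whether $K=j$ is at most
\begin{align}\label{eq:testcost}
 \sum_{i=\max(j,1)}^Jn_i\left(3+(i+2)^22^{1-i}\right)\lesssim s_j^{-2}.
\end{align}

\emph{The levels $j<J$.} The event $K=j$ requires that test $j+1$ fails and, if $j\ge1$, that test $j$ passes. Lemma~\ref{lem:test} therefore gives
\[
 \PP(K=j\mid\xi)\le\begin{cases}16^{-j}&\text{if $R\le s_j/2$,}\\ \min\{1,256(s_j/R)^4\}&\text{otherwise.}\end{cases}
\]
Using $\|q(\mu)\|^2=\kappa^2R^4$ and \eqref{eq:Ubound}, we obtain for every deterministic $M\ge2$
\begin{align}\label{eq:level}
 \EE\|\one_{\{K=j\}}U_M\|^2\lesssim s_j^4\left(H(s_j/2)+16^{-j}\right)+\left(\frac{s_j^2}M+\frac1{M^2}\right)\left(\PP(R>s_j/2)+16^{-j}\right).
\end{align}
Since $1/M_j\le s_j^2P_j$ and $4^{-j}\le P_j\le2$, this yields $\EE\|Y_j\|^2\lesssim s_j^2\gamma_j^2$. Also $\PP(K=j)M_j\le P_jM_j\lesssim s_j^{-2}$. Together with \eqref{eq:testcost}, the expected cost of $Y_j$ is $\lesssim s_j^{-2}$.

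\emph{The level $J$.} If $J\ge1$, then $\PP(K=J)\le2^{1-J}+16^{-J}\le3r$, because $2^{-J}\le r$. If $J=0$, then $r\ge1$ and the same bound is trivial. As $\EE[\|X'\|\mid\xi]\le R+1$, the expected cost of $Y_J$ is
\[ \lesssim1+\frac{2\PP(K=J)+\EE[R]}r\lesssim1. \]
Chebyshev's inequality gives $\EE[(1+\|X'\|)^{-1}\mid\xi]\le\min\{1,2/R+4/R^2\}$ when $R>0$. Hence $R^2\,\EE[1/M_J\mid\xi]\le4rR$. Since also $1/M_J\le r$, inequality \eqref{eq:Ubound} gives
\begin{align}\label{eq:top}
 \EE\|U_{M_J}-q(\mu)\|^2\le20r^2.
\end{align}
If $J=0$, then $T^{\mathrm{scr}}=U_{M_0}$ has variance at most $V+20r^2$, and the theorem follows. If $J\ge1$, then \eqref{eq:top} gives $\EE\|Y_J\|^2\lesssim\gamma_J^2\asymp s_J^2\gamma_J^2$.

\emph{Summation.} For $J\ge1$, the choice of $\omega_j$ now gives
\[ \Wcal(T^{\mathrm{scr}})\lesssim\left(\sum_{j=0}^J\frac{\omega_j}{s_j^2}\right)\left(\sum_{j=0}^J\frac{s_j^2\gamma_j^2}{\omega_j}\right)=\left(\sum_{j=0}^J\gamma_j\right)^2. \]
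As $H$ is non-increasing, $s_j\sqrt{H(s_j/2)}\le4\int_{s_j/4}^{s_j/2}\sqrt{H(s)}\,ds$, and these terms sum to at most $4\Lambda_0$. From $\sum_js_j\one_{\{s_j<2R\}}\le4R$ we get $\sum_js_jP_j\le6r$. Finally, $\|q(\mu)\|\le4r^2$ with probability at least $1/2$, so $\|\theta\|\le4r^2+\sqrt{2V}$ and
\begin{align}\label{eq:second}
 \EE\|q(\mu)\|^2\lesssim V+r^4.
\end{align}
Since $r<1$, we obtain $\gamma_J\lesssim\sqrt V+r$, which completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tuning}]
Enumerate as $\widetilde T_1,\widetilde T_2,\ldots$ all screened estimators with positive rational $\sigma,r,\omega_0,\ldots,\omega_J$ and arbitrary integers $M_0,\ldots,M_{J-1}\ge2$. Let $v_k$ and $c_k$ be the variance and the expected cost of $\widetilde T_k$ on the given problem. The preceding proof tolerates increasing $\sigma$ and $r$, and changing each $\omega_j$, by a factor of at most $2$. Hence $\inf_kv_kc_k\lesssim V+\sigma^2(r+\Lambda_0)^2$.

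To define $T_n$, run each of $\widetilde T_1,\ldots,\widetilde T_n$ independently $n'$ times, and record the sample variances $\hat v_k$ and the mean costs $\hat c_k\ge1$. Let $\hat k$ minimize $\hat v_k\hat c_k$, and return the average of $\lceil n''/\hat c_{\hat k}\rceil$ fresh copies of $\widetilde T_{\hat k}$. This estimator is regular.

Put $m_8=1+\EE\|X\|^8$. The fourth moment of $\widetilde T_k$ and the second moment of its cost are at most $C_km_8$, with $C_k$ independent of the problem. Here we use that the duration of each test has geometric tails, uniformly in its drift. By the Cauchy--Schwarz inequality we can choose $n'$, depending only on $n$, so that
\[ \EE\max_{k\le n}\left(|\hat v_k-v_k|\hat c_k+|\hat v_k\hat c_k-v_kc_k|+|\hat c_k-c_k|\right)\le m_8^2/n. \]
Then choose $n''$, depending only on $n$, so that $(n'+1)\sum_{k\le n}c_k\le n''m_8/n$. It follows that
\[ n''\,\VV[T_n]\le\EE[v_{\hat k}\hat c_{\hat k}]\le\min_{k\le n}v_kc_k+2m_8^2/n. \]
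Since $c_k/\hat c_k\le1+|c_k-\hat c_k|$, the expected cost is at most $n''(1+2m_8^2/n)$. Letting $n\to\infty$ proves the claim.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
By scaling we take $\underline\sigma=1$. Let $\phi$ be a bounded measurable function with values in the same space as $q$ and with $\EE[\phi(\mu)]=0$. Put
\[ Z_m=\EE[\phi(\mu)\mid X_1,\ldots,X_m], \]
and write $Z^{(n)}_m$ for this martingale in row $n$. Given the seed and all the other rows, $\tau_n$ is a stopping time for row $n$.

The first lemma is a form of the sequential information inequality of Wolfowitz \cite{W47}. Such inequalities need regularity conditions \cite{S80}, so we include a proof, using the standard method of differentiating the square root of the likelihood.

\begin{lemma}\label{lem:info}
Every regular estimator satisfies $\Wcal(T)\ge4r^2$ and
\begin{align}\label{eq:info}
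 \left(\EE\langle\phi(\mu),q(\mu)\rangle\right)^2\le\VV[T]\sum_n\EE\|Z^{(n)}_{\tau_n}\|^2.
\end{align}
\end{lemma}

\begin{proof}
Fix a coordinate $i$ of $q$. We use two families of problems, indexed by a small real $t$. Let $\Gcal_l$ be generated by the seed and the first $l$ observations, and let $\lambda_l(t)$ be the conditional likelihood ratio of step $l$ relative to $t=0$.

(I) Reweight the law of $\xi$ by $1+t\phi_i(\mu)$. If step $l$ reads entry $m$ of row $n$, then
\[ \lambda_l(t)=\frac{1+tZ^{(n)}_{m,i}}{1+tZ^{(n)}_{m-1,i}},\qquad D_l:=\lambda_l'(0)=Z^{(n)}_{m,i}-Z^{(n)}_{m-1,i}. \]

(II) Replace $X$ by $X+t\psi_i(\mu)$, where $\psi_i=\nabla q_i/\|\nabla q\|$ and $\psi_i(0)=0$. For this family, add all the outer samples to $\Gcal_0$. With $\mu$ and $\psi_i$ evaluated in the row read at step $l$,
\[ \lambda_l(t)=\exp\left(tD_l-\tfrac12t^2\psi_i^\top\Sigma^{-1}\psi_i\right),\qquad D_l=\psi_i^\top\Sigma^{-1}(X-\mu). \]

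Both families have uniformly bounded fourth moments. In both, the $D_l$ are martingale differences and $\EE[|\log\lambda_l(t)|\mid\Gcal_{l-1}]$ is bounded. Moreover, $t^{-2}\EE[-\log\lambda_l(t)\mid\Gcal_{l-1}]$ is uniformly bounded and tends to $\EE[D_l^2\mid\Gcal_{l-1}]/2$ as $t\to0$.

Let $L_t=\prod_{l\le\tau}\lambda_l(t)$ and $S_i=\sum_{l\le\tau}D_l$. The estimator terminates almost surely on every problem, so $L_t$ is the likelihood ratio of the whole run and $\EE[L_t]=1$. Since $\EE[\tau]<\infty$, dominated convergence gives
\[ t^{-2}\,\EE[L_t-1-\log L_t]\to\tfrac12\EE\sum_{l\le\tau}D_l^2=\tfrac12\EE[S_i^2]. \]
The non-negative variables $t^{-2}(L_t-1-\log L_t)$ tend to $S_i^2/2$ almost surely, and hence in $L^1$ by Scheff\'e's lemma. Because
\begin{align}\label{eq:hell}
 (\sqrt L-1)^2\le L-1-\log L\qquad(L>0),
\end{align}
it follows that $(\sqrt{L_t}-1)/t\to S_i/2$ in $L^2$. By regularity, $(T_i-\theta_i)(\sqrt{L_t}+1)$ is bounded in $L^2$. It tends to $2(T_i-\theta_i)$ almost surely, and therefore weakly in $L^2$. Writing $\theta(t)$ for the perturbed target, unbiasedness gives
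\[ \theta_i'(0)=\lim_{t\to0}\EE\left[(T_i-\theta_i)\frac{L_t-1}t\right]=\EE[(T_i-\theta_i)S_i]. \]
Now sum over $i$, using the $i$th perturbation for the $i$th coordinate. The Cauchy--Schwarz inequality yields
\[ \Big(\sum_i\theta_i'(0)\Big)^2\le\VV[T]\sum_i\EE[S_i^2]. \]
In family (I), we have $\sum_i\theta_i'(0)=\EE\langle\phi,q\rangle$. Grouping the squared increments by rows gives $\sum_i\EE[S_i^2]=\sum_n\EE\|Z_{\tau_n}^{(n)}\|^2$, which proves \eqref{eq:info}. In family (II), we have $\sum_i\theta_i'(0)=\EE\|\nabla q(\mu)\|\ge2r$ by \eqref{eq:Q}. Also $\sum_i\EE[S_i^2]\le\EE[\tau]$, because $\sum_i\psi_i^\top\Sigma^{-1}\psi_i\le1$. This proves $\Wcal(T)\ge4r^2$.
\end{proof}

In the next two lemmas, $\tau$ denotes a stopping time for a single row. We write $\PP_y$ and $\EE_y$ for the law of the row given $\mu=y$, and $p_y$ for the corresponding density of $(\tau,X_1,\ldots,X_\tau)$. We treat two cases together: $\nu=0$ with an arbitrary $\tau$, and $\nu=1$ with a constant $\tau$.

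\begin{lemma}\label{lem:lr}
Let $j\ge2$, $k_j=2^{j/2}$, $\|y\|,\|z\|\le s$ and $\EE_z[\tau]<\infty$. Then $L=p_y/p_z$ satisfies
\begin{align}
 \EE_z\left[(\min(L,k_j)-1)^2\right]&\le8k_js^2\,\EE_z[\tau],\label{eq:lr1}\\
 \EE_z\left[(L-k_j)_+\right]&\lesssim\EE_z\min\left\{1,(s^2\tau/j^\nu)^2\right\}.\label{eq:lr2}
\end{align}
\end{lemma}

\begin{proof}
We may assume $y\ne z$. Put $\delta^2=(y-z)^\top\Sigma^{-1}(y-z)\le4s^2$ and $w=\delta^2\tau$. We have $\EE_z[L]\le1$, and $\EE_z[-\log L]=\EE_z[w]/2$ by Wald's identity. Since $(\min(L,k_j)-1)^2\le4k_j(\sqrt L-1)^2$, inequality \eqref{eq:hell} gives \eqref{eq:lr1}.

Let $\nu=0$. Under $\PP_z$, realize the $X_m-z$ as the increments of a Brownian motion with covariance $\Sigma$. Then $L=\exp(\beta_w-w/2)$, where $\beta$ is a standard Brownian motion in a filtration for which $w$ is a stopping time. Let $w_0$ be the first time at which $\exp(\beta_t-t/2)=2$. By optional stopping for this positive martingale,
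\begin{align*}
 \EE_z[(L-k_j)_+]&\le\EE_z[L\one_{\{w_0\le w\}}]\le2\PP_z(w_0\le w)\\
 &\le2\PP_z(w>1)+2\PP_z\Big(\sup_{t\le\min(w,1)}\beta_t\ge\log2\Big).
\end{align*}
The Burkholder--Davis--Gundy inequality gives $\EE\sup_{t\le w'}\beta_t^4\lesssim\EE[(w')^2]$ for every stopping time $w'$. Hence both terms are $\lesssim\EE_z\min\{1,w^2\}$.

Let $\nu=1$, so that $w$ is constant. We have $\EE_z[(L-k_j)_+]\le\PP_y(L>k_j)$, and $\log L\sim\Ncal(w/2,w)$ under $\PP_y$. If $w\le\log k_j$, Markov's inequality for the fourth central moment bounds this probability by $48w^2/(\log k_j)^4\lesssim(w/j)^2$. If $w>\log k_j$, the right-hand side of \eqref{eq:lr2} is $\gtrsim1$ and there is nothing to prove.
\end{proof}

We now choose $\phi$. Let $\pi$ be the law of $\mu$, and recall that $s_j=2^jr$. Define
\[ G_1=\{y:\|y\|\le s_1\},\qquad G_j=\{y:s_{j-1}<\|y\|\le s_j\}\quad(j\ge2),\qquad v_j^2=\int_{G_j}\|q\|^2d\pi. \]
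Markov's inequality gives $\pi(G_1)\ge1/2$ and $\pi(G_j)\le2^{1-j}$. For a finite integer $J'$, put
\begin{align}\label{eq:phi}
 \phi_+=\sum_{j=2}^{J'}\frac{j^{\nu/2}}{s_jv_j}\,q\,\one_{G_j},\qquad\phi=\phi_+-\frac{\one_{G_1}}{\pi(G_1)}\int\phi_+\,d\pi,
\end{align}
omitting the terms with $v_j=0$. This function is bounded and centered, and
\begin{align}\label{eq:phinorm}
 \int_{G_j}\|\phi_+\|^2d\pi\le\frac{j^\nu}{s_j^2},\qquad\int_{G_j}\|\phi_+\|\,d\pi\le\frac{\sqrt{j\,2^{1-j}}}{s_j}.
\end{align}

\begin{lemma}\label{lem:scales}
For the function \eqref{eq:phi}, we have $\EE\|Z_\tau\|^2\lesssim\EE[\tau]$, uniformly in $J'$.
\end{lemma}

\begin{proof}
We may assume $\EE[\tau]<\infty$. Let $\pi_1=\pi(\,\cdot\mid G_1)$. By Bayes' formula, $\EE\|Z_\tau\|^2$ is the integral over all stopped samples of $\|\int\phi(y)p_y\,\pi(dy)\|^2/\int p_y\,\pi(dy)$. Here
\begin{align*}
 \int\phi(y)p_y\,\pi(dy)&=\int\left(\int\phi_+(y)(p_y-p_z)\,\pi(dy)\right)\pi_1(dz),\\
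 \int p_y\,\pi(dy)&\ge\int\left(\frac{p_z}2+\int_{G_1^c}p_y\,\pi(dy)\right)\pi_1(dz).
\end{align*}
The map $(v,p)\mapsto\|v\|^2/p$ is jointly convex. With $L_y=p_y/p_z$, Jensen's inequality gives
\begin{align}\label{eq:jensen}
 \EE\|Z_\tau\|^2\le\int\EE_z\left[\frac{\|\int\phi_+(y)(L_y-1)\,\pi(dy)\|^2}{\frac12+\int_{G_1^c}L_y\,\pi(dy)}\right]\pi_1(dz).
\end{align}
Fix $z\in G_1$ with $\EE_z[\tau]<\infty$. For $y\in G_j$, split $L_y-1=(\min(L_y,k_j)-1)+(L_y-k_j)_+$. This splits the vector in the numerator as $I_1+I_2$.

By Minkowski's inequality, \eqref{eq:lr1} and \eqref{eq:phinorm},
\[ \left(\EE_z\|I_1\|^2\right)^{1/2}\le\sum_{j\ge2}\sqrt{8j\,2^{1-j}k_j\,\EE_z[\tau]}\lesssim\sqrt{\EE_z[\tau]}. \]
For $I_2$, the Cauchy--Schwarz inequality gives
\[ \frac{\|I_2\|^2}{\frac12+\int_{G_1^c}L_y\,\pi(dy)}\le\sum_{j\ge2}\int_{G_j}\|\phi_+(y)\|^2(L_y-k_j)_+\,\pi(dy). \]
Put $c_j=j^\nu/s_j^2$, so that $c_{j+1}\le c_j/2$. By \eqref{eq:lr2} and \eqref{eq:phinorm}, the $\EE_z$-expectation of the last sum is
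\[ \lesssim\EE_z\sum_{j\ge2}\min\{c_j,\tau^2/c_j\}\le4\EE_z[\tau]. \]
Indeed, the terms with $c_j\le\tau$ and those with $c_j>\tau$ are each dominated by a geometric series with sum $2\tau$. Thus \eqref{eq:jensen} is $\lesssim\int\EE_z[\tau]\,\pi_1(dz)\le2\EE[\tau]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The event $\{\tau_n\ge1\}$ is determined by the seed and the other rows. Hence $\EE\|Z^{(n)}_{\tau_n}\|^2\le\PP(\tau_n\ge1)\,\EE\|\phi(\mu)\|^2$ for every bounded centered $\phi$. Letting $\phi\to q-\theta$ in $L^2(\pi)$ in \eqref{eq:info} gives $\Wcal(T)\ge V$. Lemma~\ref{lem:info} also gives $\Wcal(T)\ge4r^2$.

Next take \eqref{eq:phi}, with $\nu=0$ in general and $\nu=1$ for a non-adaptive estimator. Apply Lemma~\ref{lem:scales} conditionally on the seed and the other rows in the first case, and conditionally on $\tau_n$ in the second. This gives $\sum_n\EE\|Z^{(n)}_{\tau_n}\|^2\lesssim\sum_n\EE[\tau_n]$, so \eqref{eq:info} yields $|\EE\langle\phi,q\rangle|\lesssim\sqrt{\Wcal(T)}$. On the other hand,
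\[ \EE\langle\phi,q\rangle=\sum_{j=2}^{J'}\frac{j^{\nu/2}v_j}{s_j}-\left\langle\int\phi_+\,d\pi,\int q\,d\pi_1\right\rangle. \]
The last term has absolute value $\lesssim r$, because $\int\|\phi_+\|\,d\pi\lesssim1/r$ and $\|q\|\le4r^2$ on $G_1$. Letting $J'\to\infty$, we find
\[ \sum_{j\ge2}\frac{j^{\nu/2}v_j}{s_j}\lesssim r+\sqrt{\Wcal(T)}\lesssim\sqrt{\Wcal(T)}. \]
Finally, for $i\ge2$ and $s_{i-1}\le s<s_i$, we have $\sqrt{H(s)}\le4\sum_{j\ge i}v_j/s_j^2$ and $\log(e+s/r)\lesssim i$. The range $s<s_1$ contributes $\lesssim r$ to \eqref{eq:Lambda}. Therefore
\[ \Lambda_\nu\lesssim r+\sum_{j\ge2}\frac{v_j}{s_j^2}\sum_{i=2}^ji^{\nu/2}s_i\lesssim r+\sum_{j\ge2}\frac{j^{\nu/2}v_j}{s_j}\lesssim\sqrt{\Wcal(T)}. \]
Combining the bounds on $V$, $r$ and $\Lambda_\nu$ proves the theorem.
\end{proof}

\section{Proof of Theorem~\ref{thm:three}}\label{app:three}
We take $\sigma^2=\tr\Sigma=1$ and let the constants depend on the quantities named in the theorem.

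\begin{proof}[Proof of Theorem~\ref{thm:three}]
The formula for $\Wcal_{\mathrm{ad}}$ in \eqref{eq:two} follows from Theorems~\ref{thm:upper} and~\ref{thm:lower}. Since $Q(y,e_1)=\nabla q(y)e_1/2$, the bounds \eqref{eq:Q} give $\underline\sigma^2\|y\|^2\le\EE\|Q(y,e_1)\|^2\le\|y\|^2$. By \eqref{eq:Uvar},
\[ \Wcal(U_M)\asymp MV+\EE[R^2]+\frac1{M-1}. \]
Taking the infimum over $M\ge2$ proves the formula for $\Wcal_{\mathrm{fix}}$.

Now suppose $\kappa\ge\kappa_0$. Then $H(s)\asymp\PP(R>s)$, and
\[ \kappa_0(\EE[R^4])^{1/2}\le\sqrt V+\EE[R^2]\le2(\EE[R^4])^{1/2}. \]
Minkowski's inequality also gives
\begin{align}\label{eq:mink}
 r\le(\EE[R^2])^{1/2}\le\int_0^\infty\sqrt{\PP(R>s)}\,ds\asymp\Lambda_0\le\Lambda_1.
\end{align}
These facts and Theorem~\ref{thm:lower} prove everything except the upper bound on $\Wcal_{\mathrm{na}}$.

For that bound we modify the screened estimator. Put $c_j=(j+1)/s_j^2$, so that $c_{j+1}\le c_j/2$, and redefine $J$ as the least $j\ge0$ with $c_j\le1$. If $J=0$, then $r\ge1$ and $\Wcal(U_2)\lesssim V+\EE[R^2]$, which suffices by \eqref{eq:mink}. So assume $J\ge1$, and hence $r<1$.

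Let $n_j=1+\lceil64c_j\rceil$. Test $j$ now draws a single batch of size $n_j$ and passes if its mean has norm larger than $s_j$. A centered Gaussian vector $e$ with $\EE\|e\|^2=1$ satisfies $\EE\exp(\|e\|^2/4)\le\sqrt2$, by Jensen's inequality in an eigenbasis of its covariance. The batch mean therefore deviates from $\mu$ by at least $t$ with probability at most $\sqrt2\exp(-n_jt^2/4)$. Taking $t=s_j/2$ and $t=R/2$ shows that the two probability bounds of Lemma~\ref{lem:test} still hold. Hence so does \eqref{eq:level}.

Set $Y_j=\one_{\{K=j\}}U_{n_j}$ for $0\le j\le J$. At level $j$, draw the samples for $U_{n_j}$ and for all the tests of index at least $j$, whatever their outcomes. The cost $C_j$ is then deterministic, with $C_j\lesssim c_j$ for $j<J$ and $C_J\lesssim1$. For any positive level probabilities, $Y_\ell/\omega_\ell$ is regular and non-adaptive. Optimizing these probabilities gives
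\[ \sqrt{\Wcal_{\mathrm{na}}}\le\sum_{j=0}^J\sqrt{C_j\,\EE\|Y_j\|^2}. \]
Since $1/n_j\le s_j^2$, inequality \eqref{eq:level} bounds the sum over $j<J$ by a constant times
\[ \sum_{j\ge0}s_j\sqrt{(j+1)\left(\PP(R>s_j/2)+16^{-j}\right)}\lesssim\Lambda_1+r. \]
For the last term, $s_J\ge1$ implies $\PP(K=J)\le4\EE[R^2]+16^{-J}\le4\EE[R^2]+r^4$. By \eqref{eq:Ubound} and \eqref{eq:second},
\[ \EE\|Y_J\|^2\lesssim\EE\|q(\mu)\|^2+\EE[R^2]+\PP(K=J)\lesssim V+\EE[R^2]. \]
In view of \eqref{eq:mink}, we conclude that $\Wcal_{\mathrm{na}}\lesssim V+\Lambda_1^2$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BDM11} M.~Broadie, Y.~Du and C.~C. Moallemi. Efficient risk estimation via nested sequential simulation. \emph{Management Science}, 57:1172--1194, 2011.
\bibitem{GH19} M.~B. Giles and A.-L. Haji-Ali. Multilevel nested simulation for efficient risk estimation. \emph{SIAM/ASA Journal on Uncertainty Quantification}, 7:497--525, 2019.
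\bibitem{GW92} P.~W. Glynn and W.~Whitt. The asymptotic efficiency of simulation estimators. \emph{Operations Research}, 40:505--520, 1992.
\bibitem{G17} T.~Goda. Computing the variance of a conditional expectation via non-nested Monte Carlo. \emph{Operations Research Letters}, 45:63--67, 2017.
\bibitem{GK23} T.~Goda and W.~Kitade. Constructing unbiased gradient estimators with finite variance for conditional stochastic optimization. \emph{Mathematics and Computers in Simulation}, 204:743--763, 2023. arXiv:2206.01991.
\bibitem{Gol17} O.~Goldreich. \emph{Introduction to Property Testing}. Cambridge University Press, 2017.
\bibitem{H46} P.~R. Halmos. The theory of unbiased estimation. \emph{Annals of Mathematical Statistics}, 17:34--43, 1946.
\bibitem{HK23} L.~He and S.~P. Kasiviswanathan. Debiasing conditional stochastic optimization. arXiv:2304.10613, 2023.
\bibitem{HCH21} Y.~Hu, X.~Chen and N.~He. On the bias-variance-cost tradeoff of stochastic optimization. In \emph{Advances in Neural Information Processing Systems 34}, 2021.
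\bibitem{HZCH20} Y.~Hu, S.~Zhang, X.~Chen and N.~He. Biased stochastic first-order methods for conditional stochastic optimization and applications in meta learning. In \emph{Advances in Neural Information Processing Systems 33}, 2020.
\bibitem{LV21} J.~C.~H. Lee and P.~Valiant. Uncertainty about uncertainty: optimal adaptive algorithms for estimating mixtures of unknown coins. In \emph{Proceedings of the ACM--SIAM Symposium on Discrete Algorithms}, 2021.
\bibitem{M11} D.~McLeish. A general method for debiasing a Monte Carlo estimator. \emph{Monte Carlo Methods and Applications}, 17:301--315, 2011.
\bibitem{RG15} C.-H. Rhee and P.~W. Glynn. Unbiased estimation with square root convergence for SDE models. \emph{Operations Research}, 63:1026--1043, 2015.
\bibitem{SHK26} B.~\c{S}en, Y.~Hu and D.~Kuhn. Multistage conditional compositional optimization. arXiv:2604.14075, 2026.
\bibitem{S80} G.~Simons. Sequential estimators and the Cram\'er--Rao lower bound. \emph{Journal of Statistical Planning and Inference}, 4:67--74, 1980.
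\bibitem{SAS11} Y.~Sun, D.~W. Apley and J.~Staum. Efficient nested simulation for estimating the variance of a conditional expectation. \emph{Operations Research}, 59:998--1007, 2011.
\bibitem{WBHJT22} Y.~Wang, T.~Z. Baharav, Y.~Han, J.~Jiao and D.~Tse. Beyond the best: estimating distribution functionals in infinite-armed bandits. In \emph{Advances in Neural Information Processing Systems 35}, 2022.
\bibitem{W47} J.~Wolfowitz. The efficiency of sequential estimates and Wald's equation for sequential processes. \emph{Annals of Mathematical Statistics}, 18:215--230, 1947.
\bibitem{Cur26} Where curvature matters in adaptive estimation of nested expectations. Preprint, arXiv:2612.50848.
\end{thebibliography}

\end{document}
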